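# The eigenvalue condition in the high-dimensional partial linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds for the $s$-sparse linear part of the model $y=x\beta^0+g^0(z)+e$ deteriorate with the smallest eigenvalue $\Lambda^2$ of the covariance matrix of $x-\mathbb E[x|z]$. We find the true dependence on $\Lambda$. The errors are Gaussian, the covariates are bounded, and $g^0$ and the coordinates of $\mathbb E[x|z]$ have smoothness $m>1/2$. The second moment matrix of $x$ is bounded below and that of $\mathbb E[x|z]$ is bounded above. For $p\ge n$, under a sample size condition within a factor $\log p$ of what $\ell_1$-consistency requires, the minimax $\ell_1$-rate is
$$
s\sqrt{\frac{\log p}{n}}+\frac{s^{(m+1)/(2m+1)}}{\Lambda\sqrt n}.
$$
It is attained by convex programming. The first term is the oracle rate, which therefore survives when $\Lambda$ is polynomially small in $s$. Penalised least squares cannot achieve this. It loses at least a factor $1/\Lambda$ over the oracle rate with any fixed permutation-invariant penalty, and $1/\Lambda^2$ with the Lasso penalty. These two bounds hold for $p\ge n^2$ and $s\ge2$, as long as they are below a small constant and the smoother does not nearly interpolate.

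## 1 Introduction

In the high-dimensional partial linear model, a vector $\beta^0\in\mathbb R^p$ with at most $s$ non-zero entries is estimated from $n\le p$ observations of $y=x\beta^0+g^0(z)+e$, where $g^0$ is an unknown smooth function. Müller and van de Geer (2015) combine an $\ell_1$-penalty with a smoothness penalty. They bound the $\ell_1$-error of the resulting estimator by $4s\lambda/\Lambda^2$. Here $\Lambda^2$ is the smallest eigenvalue of the covariance matrix of $x-\mathbb E[x|z]$, and the tuning parameter $\lambda$ is at least of order
$$\lambda_0:=\sqrt{\log p/n}.$$

For fixed $\Lambda$ this gives the oracle rate $s\lambda_0$, the rate available when $g^0$ is known. The oracle, however, is not affected by $\Lambda$. It only needs the covariates not to be collinear among themselves. Among the limit cases of their simulation study, Müller and van de Geer report that estimation fails when $z$ is strongly correlated with a combination of the active covariates, that is, when $\Lambda$ is small. We ask how much of this loss is forced by the model.

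Under the conditions of Section 2, which are close to theirs, we obtain the following worst-case $\ell_1$-errors.

| Estimator | Order of the error | Theorem |
|---|---|---|
| Least squares, Lasso penalty | at least $s\lambda_0/\Lambda^2$ | 4.1 |
| Least squares, permutation-invariant penalty | at least $s\lambda_0/\Lambda$ | 4.2 |
| Minimax | $s\lambda_0+s^{(m+1)/(2m+1)}/(\Lambda\sqrt n)$ | 3.1, 3.2 |

The last row holds when $(s^2+s^{(2m+2)/(2m+1)}/\Lambda^2)\log p$ is at most a small multiple of $n$. The first two rows need $p\ge n^2$, $s\ge2$, $\Lambda\le1/2$, a smoother with at most $n/2$ degrees of freedom, and the stated bound to be small. In the second row the penalty may not depend on the responses.

Thus the bound of Müller and van de Geer cannot be improved for their estimator, but the model allows much more. If $s\log p=o(\sqrt n)$, the oracle rate is attainable exactly when
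$$
\Lambda^2\gtrsim s^{-2m/(2m+1)}/\log p .
$$
The nonparametric exponent appears here with the sparsity in place of the sample size. The reason is that smoothness of $\mathbb E[x|z]$ limits how many directions, among any $s$ covariates, can be confounded with $z$.

**Earlier work.** Oracle rates for other estimators are given by Zhu (2017) and by Han, Ren and Zhu (2017). Yu, Levine and Cheng (2019) prove the lower bound $s\log(p/s)/n$ for the squared $\ell_2$-error, which involves neither $\Lambda$ nor $m$. Their $\ell_1$ upper bound again has the factor $\Lambda^{-2}$.

In the linear model with smallest eigenvalue $\Lambda^2$, subset selection has squared error at most of order $s\log(p/s)/(n\Lambda^2)$ (Raskutti, Wainwright and Yu, 2011). The closest work to ours is Pathak and Ma (2024). For $n\ge p$ they show that this order is minimax over all such designs, and that the Lasso is suboptimal for every tuning parameter. In our model the coefficient of $1/(n\Lambda^2)$ drops from $s\log(p/s)$ to $s^{1/(2m+1)}$, and subset selection becomes suboptimal too.

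For prediction, lower bounds for penalised estimators appear in Zhang, Wainwright and Jordan (2017) and Bellec (2018). Kelner et al. (2024) treat prediction for designs with a few outlying eigenvalues.

The form of our estimator is due to Juditsky and Nemirovski (2011), who optimise a contrast matrix and then use it in a penalised $\ell_1$-recovery. Related ideas are in Gautier and Tsybakov (2011) and Javanmard and Montanari (2014). The new ingredient in our upper bound is a construction of contrasts of small variance from the smoothness of $\mathbb E[x|z]$.

Section 2 sets out the model, the estimator and the conditions. Section 3 gives the minimax rate, and Section 4 the lower bounds for least squares. Conclusions are in Section 5 and proofs in Section 6.

## 2 Notation and model assumptions

### 2.1 Notation

The covariate $x$ is a row vector. Put $h:=\mathbb E[x|z]$, $\tilde x:=x-h$ and
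$$
\Sigma:=\mathbb E\,x^Tx,\qquad \tilde\Sigma:=\mathbb E\,\tilde x^T\tilde x,\qquad \Sigma_h:=\mathbb E\,h^Th ,
$$
so that $\Sigma=\tilde\Sigma+\Sigma_h$. The law of $z$ is $Q_z$, and $\|\cdot\|$ is the norm of $L_2(Q_z)$. For $v\in\mathbb R^n$ let $\|v\|_n^2:=v^Tv/n$. The $j$-th column of a matrix $W$ is $W_j$, and $\mathbf e_j$ is the $j$-th unit vector.

For $u\in\mathbb R^p$, let $|u|_s$ be the Euclidean norm of its $s$ largest entries in absolute value. The other entries are at most $|u|_s/\sqrt s$, so
$$
\sum_j|u_jv_j|\le |u|_s\big(\|v\|_2+\|v\|_1/\sqrt s\big).\tag{2.1}
$$

### 2.2 Model description and motivation

We observe $n$ independent copies of $(x,z,y)$. In matrix form,
$$Y=X\beta^0+g^0(Z)+E .$$
The matrix with rows $\tilde x_i$ is $\tilde X$. The support $S_0$ of $\beta^0$ has at most $s$ elements. Throughout, $p\ge n\ge3$ and $1\le s\le p$.

**Example 2.1.** Let $u_1,\dots,u_p$ be independent random signs, independent of $z$, and let $\bar u$ be the mean of the first $s$. Let $\phi(z)$ be smooth, centred and of unit variance. Put $x_j=u_j$ for $j>s$ and
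$$
x_j=u_j-(1-\Lambda)\bar u+\sqrt{(1-\Lambda^2)/s}\;\phi(z),\qquad j\le s .
$$
The covariates are uncorrelated with unit variance, and for large $s$ each depends only weakly on $z$. Yet $s^{-1/2}\sum_{j\le s}x_j$ is within $L_2$-distance $\Lambda$ of a function of $z$. One may think of a group of genes whose total expression is almost fixed by the temperature.

### 2.3 Estimator and model assumptions

Let $\mathcal G$ be a separable reproducing kernel Hilbert space of measurable functions of $z$, with norm $J$. Let $\mathbf K$ be its kernel matrix at $z_1,\dots,z_n$. For $v\in\mathbb R^n$ define
$$
J_*(v):=\sup_{J(g)\le1}|v^Tg(Z)|/n=(v^T\mathbf Kv)^{1/2}/n .
$$

Call $W\in\mathbb R^{n\times p}$ *admissible* if there is a symmetric matrix $M\succeq I$ such that
$$
|d|_s\le\frac1{24\sqrt s},\qquad\text{where } d_j:=\max_l\big|(W^TX/n-M)_{jl}\big| .
$$
With $\zeta$ a standard normal variable, put
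$$
R^2(W):=\min_{\theta\ge0}\Big\{s\theta+\sum_{j=1}^p\mathbb E_\zeta\big(J_*^2(W_j)+\|W_j\|_n^2\zeta^2/n-\theta\big)_+\Big\}.
$$
Let $\hat W$ minimise $R^2$ over the admissible matrices, and set
$$
\check\beta\in\arg\min_\beta\Big\{\|\beta\|_1+24\sqrt s\,\big|\hat W^T(Y-X\beta)/n\big|_s\Big\}.\tag{2.2}
$$
If no matrix is admissible, set $\check\beta=0$.

The columns of $\hat W$ act as instruments: they are correlated with $X$ and nearly orthogonal to smooth functions of $Z$. Both steps are finite-dimensional convex programs, the first in $(W,M,\theta)$. Its minimum is attained, since the admissible set is closed and $R^2(W)\ge\max_j\|W_j\|_n^2/n$. The estimator needs $s$ and $J$, but none of the constants below.

**Condition 2.1 (Gaussian condition).** *The error $e$ is standard normal and independent of $(x,z)$.*

**Condition 2.2 (Design condition).** *Almost surely, $\max_j|x_j|\le K_X$.*

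We do not assume that linear combinations of the covariates are sub-Gaussian.

**Condition 2.3 (Eigenvalue condition).** *We have $\Sigma\succeq\kappa^2I$ and $\tilde\Sigma\succeq\Lambda^2I$, where $\kappa>0$ and $0<\Lambda\le1$.*

The constant $\kappa$ is fixed, while $\Lambda$ may tend to zero. For small $s\lambda_0$, the bound on $\Sigma$ gives the rate $s\lambda_0$ when $g^0$ is known (Bühlmann and van de Geer, 2011). In the usual setting of fixed $\Lambda$ it follows from the bound on $\tilde\Sigma$.

**Condition 2.4 (Entropy and penalty condition).** *All $g\in\mathcal G$ satisfy $\|g\|_\infty\le K_gJ(g)$. For some $m>1/2$ and all $u>0$, the set $\{J(g)\le1\}$ can be covered by at most $\exp(Au^{-1/m})$ balls of radius $u$ in supremum norm.*

Müller and van de Geer allow $J$ to be a semi-norm. Under their conditions, adding $\|g\|^2$ to $J^2(g)$ gives a norm with these two properties. Their simulations also use a norm.

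**Condition 2.5 (Smoothness condition).** *We have $J(g^0)\le J_0$ and $\max_jJ(h_j)\le J_h$.*

They use the bound on $J(h_j)$ to control the bias caused by the smoothness penalty. Here it determines the rate.

**Condition 2.6 (Largest eigenvalue condition).** *We have $\Sigma_h\preceq\Gamma^2I$.*

This is the second half of their eigenvalue condition. We list it separately because removing it will cost at most a small power of $\log p$.

## 3 Results

For an effective dimension $D$, define
$$
\psi^2:=\frac{s\log p}{n}+\frac{D}{n\Lambda^2}.\tag{3.1}
$$

**Theorem 3.1.** *Assume Conditions 2.1–2.6, and let $D=s^{1/(2m+1)}$. There are constants $c,C>0$ with the following property. If*
$$
s\,(s+D/\Lambda^2)\log p\le cn,\tag{3.2}
$$
*then for every $t>0$, with probability at least $1-t^{-2}-1/p$,*
$$
\|\check\beta-\beta^0\|_2+\|\check\beta-\beta^0\|_1/\sqrt s\le Ct\,\psi .
$$
*Without Condition 2.6, the same statement holds with $D=(s\log p)^{1/(2m+1)}$.*

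For the lower bounds let $z$ be uniform on $[0,1]$. Put $\phi_0=1$ and $\phi_i(z)=\sqrt2\cos(\pi iz)$ for $i\ge 1$, and take the Sobolev norm
$$
J^2\Big(\sum_{i\ge0}\theta_i\phi_i\Big)=\theta_0^2+\sum_{i\ge1}i^{2m}\theta_i^2 .
$$
It satisfies Condition 2.4 for every $m>1/2$ (Birman and Solomjak, 1967). Let $\mathcal P(s,\Lambda)$ be the class of all distributions in this setting that have $|S_0|\le s$ and satisfy Conditions 2.1–2.6 with $K_X=4$, $\kappa^2=1/2$ and $J_0=J_h=\Gamma=1$.

**Theorem 3.2.** *Let $D=s^{1/(2m+1)}$, $s^2\le p$, $s\le n\Lambda^2$ and $n\ge n_0$. For $q=1,2$,*
$$
\inf_{\bar\beta}\ \sup_{\mathcal P(s,\Lambda)}\mathbb P\big(\|\bar\beta-\beta^0\|_q\ge c\,s^{1/q-1/2}\psi\big)\ge\frac17 ,
$$
*where the infimum is over all estimators. The bound already holds for a single known law of $(x,z)$ with $\Sigma=I$.*

Condition (3.2) with $c\le1$ implies both restrictions on $s$. Under (3.2), the minimax rates over $\mathcal P(s,\Lambda)$ are therefore $\psi$ in $\ell_2$ and $\sqrt s\,\psi$ in $\ell_1$.

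**Asymptotics.** Suppose $s\log p=o(\sqrt n)$. If $\Lambda^2\gtrsim s^{-2m/(2m+1)}/\log p$, then (3.2) holds eventually and $\check\beta$ has the oracle rate. If $\Lambda^2$ is of smaller order, no estimator has the oracle rate over $\mathcal P(s,\Lambda)$. To see this, note that the class grows as $\Lambda$ decreases, and apply Theorem 3.2 with $\max(\Lambda^2,s/n)$ in place of $\Lambda^2$.

**Discussion on the constants.** The constants $c,C,n_0$ depend only on $K_X,\kappa,K_g,A,m,J_0,J_h$, and on $\Gamma$ when Condition 2.6 is assumed. They never depend on $n,p,s$ or $\Lambda$. Their values may change from line to line.

**Remark 3.1.** The assumptions of Müller and van de Geer require $s\lambda_0$ to be a small multiple of $\Lambda^2$. A bound of that form implies (3.2) with $D=s^{1/(2m+1)}$. In the other direction, Theorem 3.2 and monotonicity of the classes show that uniform $\ell_1$-consistency requires $s^2\log p+sD/\Lambda^2=o(n)$. Condition (3.2) differs from this by a factor $\log p$ in the second term.

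## 4 Comparison with penalised least squares

We stay in the setting of Theorem 3.2 and consider estimators
$$
\hat\beta\in\arg\min_\beta\big\{(Y-X\beta)^T\Omega\,(Y-X\beta)/n+\mathrm{pen}(\beta)\big\},\tag{4.1}
$$
where the symmetric matrix $\Omega$ depends only on $Z$ and satisfies
$$
0\preceq\Omega\preceq I,\qquad \operatorname{tr}\Omega\ge n/2 .\tag{4.2}
$$

Minimising $\|Y-X\beta-g(Z)\|_n^2+\mathrm{pen}(\beta)+\mu^2J^2(g)$ over $g$ gives (4.1) with $\Omega=n\mu^2(\mathbf K+n\mu^2I)^{-1}$. Lemma 6.2, applied to the empirical law of $Z$, shows that the $i$-th eigenvalue of $\mathbf K/n$ is at most $Ci^{-2m}$. Hence
$$\operatorname{tr}(I-\Omega)\le\sum_i\min(1,Ci^{-2m}/\mu^2)\le C\mu^{-1/m}.$$
So (4.2) holds for all $\mu\ge Cn^{-m}$. This includes the usual choice $\mu\asymp n^{-m/(2m+1)}$, as well as undersmoothing almost down to interpolation. Profiling out a series approximation with at most $n/2$ terms is also covered.

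**Theorem 4.1.** *Let $p\ge n^2$, $n\ge n_0$, $s\ge2$, $\Lambda\le1/2$ and $s\lambda_0\le c\Lambda^2$. There is a distribution in $\mathcal P(s,\Lambda)$ such that, for every $\Omega$ satisfying (4.2), the following holds with probability at least $0.9$. For all $\lambda\ge0$ simultaneously, every solution of (4.1) with $\mathrm{pen}=\lambda\|\cdot\|_1$ satisfies*
$$\|\hat\beta-\beta^0\|_1\ge c\,s\lambda_0/\Lambda^2 .$$

This loss is caused by shrinkage, so one might hope to remove it with a non-convex penalty. The next theorem limits what can be gained.

**Theorem 4.2.** *Let $p\ge n^2$, $n\ge n_0$, $s\ge2$, $\Lambda\le1/2$ and $s\lambda_0\le c\Lambda$. There are two distributions in $\mathcal P(s,\Lambda)$ with the following property. Let $\Omega$ satisfy (4.2). Let $\mathrm{pen}:\mathbb R^p\to(-\infty,\infty]$ be invariant under permutations of the coordinates; it may depend on $(X,Z)$ but not on $Y$. Let $\hat\beta$ be any estimator attaining a finite global minimum in (4.1). Then under at least one of the two distributions,*
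$$\mathbb P\big(\|\hat\beta-\beta^0\|_1\ge c\,s\lambda_0/\Lambda\big)\ge1/3 .$$

This covers best subset selection, SCAD, MCP, SLOPE and the elastic net. The mechanism is omitted variable bias, familiar from inference after model selection (Leeb and Pötscher, 2005). A symmetric penalty cannot favour weakly active covariates over inactive ones with larger scores. Leaving them out biases the nearly confounded direction by a factor $1/\Lambda$.

**Remark 4.1.** Take $m=2$, $p=n^2$, $s\asymp n^{1/4}$ and $\Lambda^2=n^{-1/5}$, and ignore a common factor $\sqrt{\log n}$. The oracle and $\check\beta$ both have $\ell_1$-rate $n^{-1/4}$. The estimators of Theorem 4.2 have worst-case error at least $n^{-3/20}$. The doubly penalised Lasso has worst-case error at least $n^{-1/20}$.

## 5 Conclusions

When $\mathbb E[x|z]$ is smooth, a small eigenvalue $\Lambda^2$ inflates the variance in only about $s^{1/(2m+1)}$ directions. The eigenvalue condition can then be weakened by a power of the sparsity without losing the oracle rate. To benefit from this, one has to go beyond least squares with a symmetric penalty.

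Three questions remain open. Without Condition 2.6 our bounds differ by a factor of up to $(\log p)^{1/(4m+2)}$. We have not determined the $\ell_2$-rate outside the range (3.2). Finally, our estimator uses the bound $s$, and we have not studied adaptation to it.

## 6 Proofs

### 6.1 Sketch of proofs

Lemma 6.1 bounds the error of $\check\beta$ by $R(\hat W)$, so it suffices to exhibit one good admissible matrix. Lemmas 6.2 and 6.3 find a matrix $N$ with small diagonal such that $\tilde\Sigma+N$ is bounded below. Lemma 6.4 turns $N$ into population instruments, and Lemma 6.5 passes to the sample. The lower bounds use two variants of Example 2.1.

### 6.2 The result for an admissible matrix

**Lemma 6.1.** *Let $W=W(X,Z)$ be admissible, let $\check\beta$ solve (2.2) with $W$ in place of $\hat W$, and put $\delta=\check\beta-\beta^0$. Under Conditions 2.1 and 2.5,*
$$
\mathbb E\big[(\|\delta\|_2+\|\delta\|_1/\sqrt s)^2\,\big|\,X,Z\big]\le CR^2(W).
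$$

*Proof.* Write $G=W^TX/n$ and $\xi=W^T(g^0(Z)+E)/n$. Put $a=\|\delta\|_2$, $b=\|\delta\|_1/\sqrt s$ and $r=|G\delta|_s$. We have
$$\|\check\beta\|_1-\|\beta^0\|_1\ge\|\delta\|_1-2\|\delta_{S_0}\|_1\ge\sqrt s\,(b-2a).$$
Comparing the criterion at $\check\beta$ and at $\beta^0$ therefore gives
$$
b+24r\le2a+48|\xi|_s.\tag{6.1}
$$
If $b\ge3a$, then $b\le144|\xi|_s$ and $a\le48|\xi|_s$. If $b<3a$, then (2.1) and admissibility give
$$
a^2\le\delta^TM\delta\le|\delta^TG\delta|+\|\delta\|_1\sum_jd_j|\delta_j|\le(a+b)(r+b/24)\le4ar+a^2/2 .
$$
So $a\le8r$, and (6.1) again gives $a\le48|\xi|_s$. In both cases $a+b\le192|\xi|_s$.

Let $y_j=J_*^2(W_j)+(W_j^TE/n)^2$. Then $\xi_j^2\le2\max(1,J_0^2)\,y_j$. For every $\theta\ge0$, the sum of the $s$ largest $y_j$ is at most $s\theta+\sum_j(y_j-\theta)_+$. Given $(X,Z)$, the variable $W_j^TE/n$ has the law of $\|W_j\|_n\zeta/\sqrt n$. Take conditional expectations and minimise over $\theta$. ∎

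### 6.3 Technical tools

Conditions 2.2–2.5 are in force in this subsection and the next. Put $\alpha:=2m/(2m+1)\in(1/2,1)$.

**Lemma 6.2.** *For any probability measure $Q$, the singular values of the embedding $\mathcal G\to L_2(Q)$ satisfy $\rho_k\le Ck^{-m}$. Hence for each $k\ge1$ there is an orthogonal projection $P_k$ of $L_2(Q_z)$, of rank at most $k$, with $\max_j\|h_j-P_kh_j\|\le Ck^{-m}$.*

*Proof.* The embedding is compact by the entropy bound. If $\rho_k>0$, the image of the unit ball contains a $k$-dimensional ball of radius $\rho_k$. Covering it by balls of radius $\rho_k/2$ takes at least $2^k$ of them. Thus $k\log2\le A(\rho_k/2)^{-1/m}$. For the second claim, project on the first $k$ left singular vectors. ∎

**Lemma 6.3.** *There are matrices $N\succeq0$ with $\tilde\Sigma+N\succeq\kappa^2I$ of the following two kinds.*

*(a) Under Condition 2.6, one whose $t$-th largest diagonal entry is at most $Ct^{-\alpha}$ for all $t$.*

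*(b) For each $k\ge1$, one with $N_{jj}\le C(k^{-2m}+\pi_j)$, where $\pi_j\ge0$ and $\sum_j\pi_j\le k$.*

*Proof.* Define $H:\mathbb R^p\to L_2(Q_z)$ by $H\beta=h\beta$, so that $H^*H=\Sigma_h$.

(a) Take $N=\Sigma_h$. The operator $P_kH$ has rank at most $k$ and norm at most $\Gamma$. So for any set $S$ of $t$ indices,
$$
\sum_{j\in S}N_{jj}\le\|P_kH\|_{\rm HS}^2+Ctk^{-2m}\le k\Gamma^2+Ctk^{-2m}.
$$
Choose $k=\lceil t^{1/(2m+1)}\rceil$, let $S$ index the $t$ largest diagonal entries, and divide by $t$.

(b) The matrix $\tilde\Sigma+H^*(I-P_k)H=\Sigma-H^*P_kH$ is positive semidefinite and has at most $k$ eigenvalues below $\kappa^2$. Let $\Pi$ be the orthogonal projection on the corresponding eigenvectors. Take $N=H^*(I-P_k)H+\kappa^2\Pi$ and $\pi_j=\Pi_{jj}$. ∎

**Lemma 6.4.** *Let $N\succeq0$ and $\tilde\Sigma+N\succeq\kappa^2I$. There is a row vector $w=w(x,z)\in\mathbb R^p$ such that $\mathbb E[w|z]=0$, the matrix $M:=\mathbb E\,w^Tx$ is symmetric with $M\succeq I$, and*
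$$\mathbb E\,w_j^2\le C(1+N_{jj}/\Lambda^2)\quad\text{for all }j .$$

*Proof.* Put $\Theta=\tilde\Sigma^{-1}$, $L=N^{1/2}$, $V=L\Theta L$ and
$$F=\tilde\Sigma+L(I+\Lambda^2V)^{-1}L .$$
The Woodbury identity gives
$$
F^{-1}=\Theta-\Theta L\big(I+(1+\Lambda^2)V\big)^{-1}L\Theta,\qquad
(\tilde\Sigma+N)^{-1}=\Theta-\Theta L(I+V)^{-1}L\Theta .
$$
Since $I+(1+\Lambda^2)V\preceq(1+\Lambda^2)(I+V)$, it follows that
$$
F^{-1}\preceq\frac{\Lambda^2\Theta+(\tilde\Sigma+N)^{-1}}{1+\Lambda^2}\preceq(1+\kappa^{-2})I .
$$
Take $w=(1+\kappa^{-2})\,\tilde x\Theta F$. Then $\mathbb E[w|z]=0$ and $M=(1+\kappa^{-2})F\succeq I$. Moreover
$$\tilde x\Theta F=\tilde x+\tilde x\Theta L(I+\Lambda^2V)^{-1}L.$$
The coordinates of the first term have variance at most $K_X^2$. The second term has covariance matrix $LV(I+\Lambda^2V)^{-2}L\preceq N/(4\Lambda^2)$. ∎

### 6.4 An admissible matrix with small risk

We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994). Suppose independent centred summands have norm at most $b$, and their expected squared norms add up to at most $v$. Then the norm of their sum exceeds $\sqrt{2vt}+bt$ with probability at most $2e^{-t}$.

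**Lemma 6.5.** *Let $w$ be as in Lemma 6.4, and suppose $\mathbb E\,w_j^2\le\sigma_j^2:=\sigma_0^2+a_j^2$ with $\sigma_0>0$. Write $\sigma=(\sigma_1,\dots,\sigma_p)$ and assume $\sqrt s\,\lambda_0|\sigma|_s\le c$. There are a matrix $W$ and an event $\mathcal T$, both determined by $(X,Z)$, such that $\mathbb P(\mathcal T)\ge1-1/p$ and $W$ is admissible on $\mathcal T$. For every $\theta\ge0$,*
$$
n\,\mathbb E\big[R^2(W)1_{\mathcal T}\big]\le C\Big(s\sigma_0^2\log p+s\theta+\sum_j\min(a_j^2,a_j^4/\theta)\Big),\tag{6.2}
$$
*where the minimum is read as $a_j^2$ if $\theta=0$.*

*Proof.* Let $w_j'=w_j1\{|w_j|\le\sigma_j/\lambda_0\}$ and $\bar w_j=w_j'-\mathbb E[w_j'|z]$. Since $\mathbb E[w_j|z]=0$,
$$
\mathbb E[\bar w_j|z]=0,\qquad|\bar w_j|\le2\sigma_j/\lambda_0,\qquad\mathbb E\,\bar w_j^2\le\sigma_j^2,\qquad\mathbb E|\bar w_j-w_j|\le2\sigma_j\lambda_0 .
$$
In particular $|\mathbb E\,\bar w_jx_l-M_{jl}|\le2K_X\sigma_j\lambda_0$. Let $W$ have rows $\bar w(x_i,z_i)$. Apply Bernstein's inequality with $t=5\log p$ to the centred versions of $\bar w_jx_l$ and $\bar w_j^2$. On an event $\mathcal T$ of probability at least $1-1/p$,
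$$
d_j\le C\sigma_j\lambda_0\quad\text{and}\quad\|W_j\|_n^2\le C_1\sigma_j^2\qquad\text{for all }j .
$$
Thus $W$ is admissible on $\mathcal T$ if $c$ is small.

Let $k_z\in\mathcal G$ represent evaluation at $z$, so that $J(k_z)\le K_g$. Then $nJ_*(W_j)=J(\sum_iW_{ij}k_{z_i})$, and these summands are independent and centred. With probability at least $1-2e^{-t}$,
$$
\sqrt n\,J_*(W_j)\le K_g\sigma_j\big(\sqrt{2t}+2t/\sqrt{\log p}\big).
$$
Put $\chi_j=nJ_*^2(W_j)/\sigma_j^2+C_1\zeta^2$. The last bound gives $\mathbb E\chi_j^2\le C$, and $\mathbb P(\chi_j>C_2\log p)\le4p^{-2}$ for a suitable $C_2$. By Cauchy–Schwarz, $\mathbb E(\chi_j-C_2\log p)_+\le C/p$.

Use the threshold $(C_2\sigma_0^2\log p+\theta)/n$ in the definition of $R^2$. On $\mathcal T$,
$$
nR^2(W)\le s(C_2\sigma_0^2\log p+\theta)+\sum_j\mathbb E_\zeta\Big[\sigma_0^2(\chi_j-C_2\log p)_++(a_j^2\chi_j-\theta)_+\Big].
$$
Take expectations and use $(y-\theta)_+\le\min(y,y^2/\theta)$ for $y\ge0$. ∎

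*Proof of Theorem 3.1.* Under Condition 2.6, take $N$ from Lemma 6.3(a). By Lemma 6.4 we may take $\sigma_0^2=C$, with the $t$-th largest $a_j^2$ at most $Ct^{-\alpha}/\Lambda^2$. Choose $\theta=s^{-\alpha}/\Lambda^2$. Since $1/2<\alpha<1$ and $D=s^{1-\alpha}$,
$$
s\theta+\sum_j\min(a_j^2,a_j^4/\theta)\le\frac C{\Lambda^2}\Big(s^{1-\alpha}+\sum_{t\le s}t^{-\alpha}+s^\alpha\sum_{t>s}t^{-2\alpha}\Big)\le\frac{CD}{\Lambda^2}.
$$

Without Condition 2.6, use Lemma 6.3(b) with $k=\lceil D\rceil$, where now $D=(s\log p)^{1/(2m+1)}$. Then $\sigma_0^2=C(1+k^{-2m}/\Lambda^2)$ and $\sum_ja_j^2\le Ck/\Lambda^2$. Choose $\theta=0$, and note that $sk^{-2m}\log p\le D$.

In both cases $|\sigma|_s^2\le C(s+D/\Lambda^2)$, so Lemma 6.5 applies by (3.2). In both cases the right side of (6.2) is at most $Cn\psi^2$. On $\mathcal T$ we have $R(\hat W)\le R(W)$. Lemma 6.1 and Markov's inequality finish the proof. ∎

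### 6.5 The minimax lower bound

From now on $u$ is a row of $p$ independent random signs, independent of $z$.

*Proof of Theorem 3.2.* Let $k=\max(1,\lfloor(s/2)^{1/(2m+1)}\rfloor)$ and $b=\lfloor s/k\rfloor$. Then $k\ge cD$, $s/2\le kb\le s$ and $b\ge k^{2m}$. Choose disjoint index sets $B_1,\dots,B_k$ of size $b$. Put $v_i=1_{B_i}/\sqrt b$, $P=\sum_iv_iv_i^T$ and
$$
x=u\big(I-(1-\Lambda)P\big)+\sqrt{1-\Lambda^2}\sum_{i=1}^k\phi_i(z)v_i^T .
$$
Then $\tilde\Sigma=I-(1-\Lambda^2)P$, $\Sigma_h=(1-\Lambda^2)P$ and $\Sigma=I$. Also $|x_j|\le2+\sqrt2$ and $J(h_j)\le k^m/\sqrt b\le1$. We first treat $q=1$, and bound the error by each term of the rate in turn.

*The term involving $\Lambda$.* Let $\tau=1/(2\Lambda\sqrt n)$. For $\theta\in\{-\tau,\tau\}^k$ take $\beta^0=\sum_i\theta_iv_i$ and $g^0=-h\beta^0$. Then $J^2(g^0)\le k^{2m+1}\tau^2\le s/(4n\Lambda^2)\le1$, and
$$y=\Lambda\sum_i\theta_i\,uv_i+e .$$
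If two values of $\theta$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is $2n\Lambda^2\tau^2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

Under the uniform prior on $\theta$, any estimator $\bar\beta$ therefore has $\theta_iv_i^T\bar\beta\le0$ with probability at least $1/4$, for each $i$. The number of such $i$ is at most $k$ and has mean at least $k/4$. So it is at least $k/8$ with probability at least $1/7$. Each such block adds at least $\sqrt b\,\tau$ to the $\ell_1$-error. The error is then at least
$$k\sqrt b\,\tau/8\ge c\sqrt{sD/n}\,/\Lambda .$$

*The oracle term.* We use the sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Lemma 4.14). For $s\le p/8$ it gives a set of $s$-sparse binary vectors with mutual Hamming distances at least $s/2$ and log-cardinality at least $(s/8)\log(1+p/(2s))$. Here this is at least $cs\log p$.

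Multiply these vectors by $c'\lambda_0$ and take $g^0=0$. Since $\Sigma=I$, all pairwise divergences are at most $c'^2s\log p$. For small $c'$ and large $n_0$, Fano's inequality gives an $\ell_1$-error of at least $c's\lambda_0/4$ with probability at least $1/2$. The larger of the two bounds proves the case $q=1$.

For $q=2$, let $\beta'$ be an $s$-sparse vector nearest to $\bar\beta$ in $\ell_2$. Then $\|\beta'-\beta^0\|_1\le2\sqrt{2s}\,\|\bar\beta-\beta^0\|_2$. Apply the case $q=1$ to $\beta'$. ∎

### 6.6 The lower bounds for least squares

Both theorems use the same design. Let $b=\lfloor s/2\rfloor$, $B=\{1,\dots,b\}$ and $B'=\{b+1,\dots,2b\}$. Put $v=1_B/\sqrt b$, $v'=1_{B'}/\sqrt b$ and
$$
x=uT+\phi_1(z)v^T,\qquad T=I-vv^T+2\Lambda(v+v')v^T .
$$
The columns of $T$ have $\ell_1$-norm at most $2$, so $|x_j|\le4$. We have $\Sigma_h=vv^T$ and $J(h_j)\le1$. The matrix $\tilde\Sigma=T^TT$ is the identity on the orthogonal complement of $v,v'$. On their span it equals
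$$
\begin{pmatrix}8\Lambda^2&2\Lambda\\2\Lambda&1\end{pmatrix},
$$
with determinant $4\Lambda^2$ and trace at most $3$. Hence $\tilde\Sigma\succeq\Lambda^2I$. The corresponding block of $\Sigma-I/2$ has positive trace and determinant $1/4$, so $\Sigma\succeq I/2$. We also record that
$$
\tilde\Sigma\mathbf e_j=\mathbf e_j+(2\Lambda/b)1_B\quad(j\in B'),\qquad\tilde\Sigma\mathbf e_l=\mathbf e_l\quad(l>2b).\tag{6.3}
$$

Write $\phi=\phi_1(Z)\in\mathbb R^n$, so that $X=\tilde X+\phi v^T$, and define
$$
\omega=\operatorname{tr}\Omega/n\in[1/2,1],\qquad G=X^T\Omega X/n,\qquad\eta=X^T\Omega E/n .
$$
Under the assumptions of either theorem, $\lambda_0$ is small and $b\le b/\Lambda\le1/\lambda_0\le\sqrt n\le p^{1/4}$.

**Lemma 6.6.** *Fix $\Delta\in\mathbb R^p$. Under the assumptions of either theorem, the following statements hold together with probability at least $0.9$, for an absolute constant $C_0$.*

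1. *$|G_{jl}-\omega\tilde\Sigma_{jl}|\le C_0\lambda_0$ for all $j\notin B$ and all $l$.*
2. *$\|\tilde X^T\Omega\phi/n\|_\infty\le C_0\lambda_0$, $|v^T\tilde X^T\Omega\phi/n|\le C_0\lambda_0$ and $v^T\tilde X^T\Omega\tilde Xv/n\le9\Lambda^2$.*
3. *$\|X^T\Omega\tilde X\Delta/n-\omega\tilde\Sigma\Delta\|_\infty\le C_0\lambda_0\|T\Delta\|_2$.*
4. *$\|\eta\|_\infty\le C_0\lambda_0$ and $|v^T\eta|\le\lambda_0/100$.*
5. *For each choice of sign, at least $p^{1/3}/5$ indices $l>2b$ satisfy $\pm\eta_l\ge\max_{j\in B'}|\eta_j|+\lambda_0/12$.*

*Proof.* Condition on $Z$, and let $U$ be the $n\times p$ matrix of signs, so that $\tilde X=UT$. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). It says that a quadratic form in independent signs, with matrix $Q$, deviates from its mean by more than $t$ with probability at most $2\exp\{-c\min(t^2/\|Q\|_{\rm HS}^2,\,t/\|Q\|_{\rm op})\}$.

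Fix unit vectors $a,a'\in\mathbb R^p$ and $\Omega'\in\{\Omega,\Omega^2\}$. By this inequality and Hoeffding's,
$$
\big|(Ua)^T\Omega'Ua'-a^Ta'\operatorname{tr}\Omega'\big|\le Cn\lambda_0,\qquad|(Ua)^T\Omega\phi|\le Cn\lambda_0,\tag{6.4}
$$
each with probability at least $1-2p^{-3}$. Apply (6.4) to the directions of $T\mathbf e_1,\dots,T\mathbf e_p$, $Tv$ and $T\Delta$. A union bound gives statements 1–3 with probability $1-O(1/p)$.

Given $(X,Z)$, each $\eta_j$ is centred Gaussian with variance at most $16/n$. Also $\mathbb E(v^T\eta)^2\le v^T\Sigma v/n\le3/n$. So statement 4 holds with probability tending to one.

For statement 5 put $\sigma^2=\operatorname{tr}(\Omega^2)/n^2\ge1/(4n)$. We have $X_j=U_j$ for $j\notin B$. So on the event (6.4), the conditional covariances of these $\eta_j$ are $\sigma^2(1\{j=l\}+O(\lambda_0))$. As $b\le p^{1/4}$ and $\lambda_0$ is small, a union bound gives, with probability tending to one,
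$$\max_{j\in B'}|\eta_j|\le\sigma\sqrt{(2/3)\log p}.$$

Now choose $\lfloor p^{1/3}/2\rfloor$ disjoint groups of $\lceil p^{2/3}\rceil$ indices larger than $2b$. Compare each group with independent Gaussians by the Sudakov–Fernique inequality. The conditional mean of the maximum of $\pm\eta_l$ over the group is at least
$$(1-C\lambda_0-o(1))\,\sigma\sqrt{(4/3)\log p}\ge1.1\,\sigma\sqrt{\log p}.$$
By the Gaussian Poincaré inequality its conditional variance is at most $2\sigma^2$. The maximum thus exceeds $\sigma\sqrt{\log p}$ with probability $1-O(1/\log p)$. By Markov's inequality, this happens in at least half of the groups with probability tending to one. Finally, $(1-\sqrt{2/3})\,\sigma\sqrt{\log p}\ge\lambda_0/12$. All these bounds are uniform in $\Omega$. ∎

*Proof of Theorem 4.1.* We first show that $\lambda$ must dominate the noise, and then bound the resulting bias. These two steps follow the scheme of Bellec (2018).

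Take $\beta^0=1_B$ and $g^0=-\gamma\phi_1$, where $\gamma=\min\{1,1/(100C_0)\}$. Work on the event of Lemma 6.6. The error $\hat\delta=\hat\beta-\beta^0$ minimises
$$
\Phi(\delta)=\delta^TG\delta-2\xi^T\delta+\lambda\big(\|\beta^0+\delta\|_1-\|\beta^0\|_1\big),
$$
where $\xi=\eta-\gamma\tilde X^T\Omega\phi/n-\gamma fv$ and $f=\phi^T\Omega\phi/n\ge0$. Statements 2 and 4 give
$$
\|\xi\|_\infty\le C\lambda_0+\gamma f/\sqrt b,\qquad v^T\xi\le\lambda_0/50-\gamma f,\qquad v^TGv\le18\Lambda^2+2f.\tag{6.5}
$$

We may assume $\|\hat\delta\|_1\le\gamma$, since otherwise the claim follows from $s\lambda_0/\Lambda^2\le1$. Among the indices in statement 5 with the plus sign, some $l$ then has $|\hat\delta_l|\le5p^{-1/3}\le\lambda_0/100$. The optimality condition at this coordinate, statement 1 and (6.3) give
$$
\lambda/2\ge(\xi-G\hat\delta)_l\ge\lambda_0/12-\lambda_0/100-|\hat\delta_l|-C_0\lambda_0\|\hat\delta\|_1\ge\lambda_0/20 .
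$$
So $\lambda\ge\lambda_0/10$.

Put $t=\lambda_0\sqrt b/(720\Lambda^2)$. By assumption $t\le\gamma/2$, so $\beta^0-tv$ has the same signs as $\beta^0$. By (6.5),
$$
\Phi(-tv)\le t^2(18\Lambda^2+2f)+t\big(\lambda_0/25-2\gamma f-\lambda\sqrt b\big)\le-t\sqrt b\,\big(\lambda/4+\gamma f/\sqrt b\big).
$$
On the other hand,
$$
\Phi(\hat\delta)\ge-(2\|\xi\|_\infty+\lambda)\|\hat\delta\|_1\ge-C\big(\lambda/4+\gamma f/\sqrt b\big)\|\hat\delta\|_1 .
$$
Since $\Phi(\hat\delta)\le\Phi(-tv)$, we obtain $\|\hat\delta\|_1\ge t\sqrt b/C\ge cs\lambda_0/\Lambda^2$. ∎

*Proof of Theorem 4.2.* Let $\tau=\lambda_0/50$ and $\Delta=\tau\big(1_{B'}-1_B/(8\Lambda)\big)$. Then
$$
\tilde\Sigma\Delta=\tau\big(\Lambda1_B+\tfrac341_{B'}\big),\qquad\|T\Delta\|_2^2=\tfrac58b\tau^2,\qquad\|\Delta\|_1\le\tfrac58b\tau/\Lambda .
$$
The two distributions are given by $(\beta^0,g^0)=\pm(\Delta,-h\Delta)$. They lie in $\mathcal P(s,\Lambda)$, because $J(h\Delta)=\tau\sqrt b/(8\Lambda)\le1$.

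Generate both samples from the same $(X,Z,E)$, so that $Y^\pm=\pm\tilde X\Delta+E$. With $r=X^T\Omega\tilde X\Delta/n$, the two estimates $\hat\beta^\pm$ minimise
$$
\beta^TG\beta-2(\eta\pm r)^T\beta+\mathrm{pen}(\beta).\tag{6.6}
$$
Work on the event of Lemma 6.6. Statement 3 and $s\lambda_0\le c\Lambda$ give
$$
\big\|r-\omega\tau(\Lambda1_B+\tfrac341_{B'})\big\|_\infty\le\Lambda\tau/64.\tag{6.7}
$$
Suppose that $\|\hat\beta^\pm\mp\Delta\|_1\le b\tau/(32\Lambda)$ for both signs. Then $\|\hat\beta^\pm\|_1\le b\tau/\Lambda$. We derive a contradiction in two steps.

*Step 1: the estimates must differ on $B'$.* Put $\delta=\hat\beta^+-\hat\beta^-$. Compare each estimate with the other in (6.6) and add the two inequalities. The penalties cancel, leaving $r^T\delta\ge0$. By (6.7) and $\omega\ge1/2$,
$$
0\le\Lambda\sum_{j\in B}\delta_j+\frac34\sum_{j\in B'}\delta_j+\frac{b\tau}{16}.
$$
The assumed accuracy gives $\Lambda\sum_{j\in B}\delta_j\le-b\tau/4+b\tau/16$. Hence
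$$
\sum_{j\in B'}\delta_j\ge b\tau/6.\tag{6.8}
$$

*Step 2: symmetry of the penalty prevents this.* Among the indices in statement 5 with the plus sign, some $l$ satisfies
$$|\hat\beta_l^+|\le5p^{-1/3}b\tau/\Lambda\le5n^{-1/6}\tau\le\tau/16 .$$
Suppose that $\hat\beta_j^+>\hat\beta_l^+$ for some $j\in B'$. Let $\beta'$ be $\hat\beta^+$ with coordinates $j$ and $l$ exchanged, and put $\bar\beta=(\beta'+\hat\beta^+)/2$. The exchange leaves the penalty unchanged, so optimality gives
$$(\beta'-\hat\beta^+)^T(G\bar\beta-\eta-r)\ge0 .$$
Here $\beta'-\hat\beta^+$ is a positive multiple of $\mathbf e_l-\mathbf e_j$. Also $\bar\beta_j=\bar\beta_l$ and $\|\bar\beta\|_1\le b\tau/\Lambda$. By statement 1, (6.3) and (6.7),
$$
\eta_l-\eta_j\le(G\bar\beta)_l-(G\bar\beta)_j+r_j-r_l\le\Big(\frac{2\Lambda}b+2C_0\lambda_0\Big)\frac{b\tau}\Lambda+\tau\le4\tau<\frac{\lambda_0}{12}.
$$
This contradicts statement 5. Hence $\hat\beta_j^+\le\tau/16$ for all $j\in B'$.

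The same argument applies to $-\hat\beta^-$, with $-\eta$ in place of $\eta$ and the penalty $\beta\mapsto\mathrm{pen}(-\beta)$. It gives $-\hat\beta_j^-\le\tau/16$ on $B'$. Thus $\sum_{j\in B'}\delta_j\le b\tau/8$, contrary to (6.8).

So on an event of probability at least $0.9$, one of the two errors exceeds $b\tau/(32\Lambda)\ge cs\lambda_0/\Lambda$. Under one of the two distributions this has probability at least $0.45$. ∎
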